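# Sharp Single-Scenario Bounds for Convex–Concave Complex Fractional Programming with Holomorphic Uncertain Data

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much of the robust optimal value of a complex fractional program is captured by a single scenario of its objective. The robust feasible set and the numerator are assumed convex, and the denominator concave. As functions of two independent uncertain parameters, the numerator and denominator are assumed to be positive real parts of holomorphic functions on unit balls. If the parameters range over concentric Euclidean balls of radii $r,s<1$, one scenario captures the robust value up to the factor $\frac{1+r^2}{1-r^2}\cdot\frac{1+s^2}{1-s^2}$. This is the best dimension-free factor, even if any fixed number of scenarios is allowed. We also find the best dimension-free single-scenario factors for arbitrary norms and for data of passive-network type on polydiscs. For a fixed ball in $\mathbb C^m$, the worst-case number of scenarios needed for relative accuracy $\varepsilon$ is of order $\log^m(1/\varepsilon)$, independently of the number of decision variables.

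**Keywords** Uncertain complex fractional programming · Robust counterpart · Minimax gap · Scenario reduction · Functions of positive real part

**Mathematics Subject Classification** 90C17 · 90C32 · 90C47 · 32A10

## 1 Introduction

Mathematical programming in complex spaces goes back to Levinson [16]. Minimax fractional problems with complex variables were treated by Lai et al. [15], and with square roots of Hermitian forms in the objective by Lai and Huang [14]. A standard motivation comes from electrical networks. There the data have a special structure: the impedance of a passive network is a holomorphic function of the impedances of its elements, and it has positive real part.

In 2021, Chen et al. [6] introduced complex fractional programming with uncertain data, in which the numerator and the denominator are perturbed independently. Several of their optimality conditions describe a robust solution through one scenario. Such a description is available for convex problems that are concave in the uncertain parameter; see [3,13], and see [11] for robust fractional programming in general. However, the real part of a holomorphic function is concave only when it is affine, and Example 2.1 below shows that the single-scenario conditions of [6, Theorem 4.3] can fail. This raises a question: *how much is lost, at worst, when the uncertain objective is replaced by its best single scenario?*

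Multiplicative guarantees for representative scenarios are studied in scenario reduction [2,5,10]. They rest on linearity, or on monotonicity and homogeneity, in the uncertain parameter, and holomorphic data need have none of these properties. Suppose that the numerator is the positive real part of a holomorphic function on a unit ball, and that its parameter ranges over the concentric ball of radius $r$. Harnack's inequality shows that the nominal scenario loses at most the factor $(1+r)/(1-r)=1+2r+O(r^2)$. We know of no better bound for this class in the literature.

We prove that, for convex–concave ratios on convex feasible sets, the loss is only of second order in $r$. The constraints are kept in their robust form throughout. The worst-case loss is a product of one factor for the numerator and one for the denominator, and these factors behave as follows.

- For Euclidean balls, the best dimension-free factor is $K(r)=(1+r^2)/(1-r^2)$. For the numerator it is exact in every dimension. Both statements also hold on polydiscs for the Herglotz–Agler class, which contains the passive networks.
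- For one complex parameter in a hyperbolically convex compact set of hyperbolic diameter $\Delta$, the numerator factor equals $\cosh(\Delta/2)$, and the denominator factor is no larger.
- The best factor valid for all norms in all dimensions is
$$\Lambda(r)=\max_{0\le x\le1}\frac{(1+r^2+2rx)\sqrt{1-x^2}}{1-r^2}=1+4r^2+O(r^4).$$
- With $k$ scenarios, the factor is $1+2\frac{m-k+1}{m}r^2+O(r^3)$ for Euclidean balls in $\mathbb C^m$ when $k\le m+1$. For a fixed disc it is $1+\Theta(r^{k+1})$.

Section 2 contains the model and the preliminary lemmas. Section 3 reformulates the loss as a quadrature problem. Section 4 establishes the single-scenario bounds, Sect. 5 treats several scenarios, and Sect. 6 concludes.

## 2 Preliminaries

We write $\langle z,y\rangle=y^Hz$, $|z|$ for the Euclidean norm, and $e_j$ for the coordinate vectors. Norms are complex norms. If $\Omega$ is the open unit ball of a norm $\|\cdot\|$ on $\mathbb C^m$, then $\Omega_r=\{\eta:\|\eta\|\le r\}$. The radii $r,s$ always lie in $]0,1[$. The open unit disc, polydisc and Euclidean ball are $\mathbb D$, $\mathbb D^m$ and $\mathbb B^m$. The Borel probability measures on a compact set $U$ form the set $\mathcal M(U)$, and $\mu(u)=\int u\,d\mu$. For a domain $\Omega$, put
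$$\mathcal P(\Omega)=\{\operatorname{Re}\phi:\ \phi\text{ is holomorphic on }\Omega,\ \operatorname{Re}\phi>0\}.$$
A *data class* on $\Omega$ is a convex cone $\mathcal C\subseteq\mathcal P(\Omega)$ containing the constant $1$. Unless another class is named, $\mathcal C=\mathcal P(\Omega)$.

As in [6], let $\zeta=(z,\bar z)$ with $z\in\mathbb C^n$, let $A,B$ be positive semidefinite Hermitian matrices, and let $S$ be a polyhedral cone. Set
$$N(\zeta,\eta)=\operatorname{Re}[f(\zeta,\eta)+(z^HAz)^{\frac12}],\qquad D(\zeta,\gamma)=\operatorname{Re}[g(\zeta,\gamma)-(z^HBz)^{\frac12}].$$
The parameters $\eta,\gamma,\omega$ range over nonempty compact sets $U,V,W$. The robust counterpart is
$$v^*=\inf_{\zeta\in F}\max_{(\eta,\gamma)\in U\times V}\frac{N(\zeta,\eta)}{D(\zeta,\gamma)},\qquad F=\{\zeta:-h(\zeta,\omega)\in S,\ \forall\omega\in W\}.\tag{RCFP}$$

Let $\Omega\supset U$ and $\Omega'\supset V$ be domains, possibly of different dimensions, with data classes $\mathcal C$ and $\mathcal C'$. We make two assumptions.

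**(H1)** $F$ is nonempty and convex. For $\eta\in U$ and $\gamma\in V$, the function $N(\cdot,\eta)$ is convex and $D(\cdot,\gamma)$ is concave on $F$.

**(H2)** For each $\zeta\in F$, $N(\zeta,\cdot)\in\mathcal C$ and $D(\zeta,\cdot)\in\mathcal C'$.

The square-root terms are compatible with (H1), and no differentiability in $\zeta$ is needed. Assumption (H2) strengthens the sign conditions of [6]: the data are holomorphic in the parameters, and strict positivity persists on $\Omega$ and $\Omega'$.

**Definition 2.1** The *$k$-scenario value* of (RCFP) is
$$v_k=\sup_{a\in U^k,\ b\in V^k}\ \inf_{\zeta\in F}\ \max_{i,j}\frac{N(\zeta,a_i)}{D(\zeta,b_j)}.$$

Thus $v_1\le v_2\le\dots\le v^*$, and $v_1$ is the largest optimal value under one scenario of the objective.

**Example 2.1** Let $z=x+iy\in\mathbb C$, $U=\mathbb D_{1/2}$, $A=B=\varepsilon^2$, $S=\{\xi:\operatorname{Re}\xi\ge0\}$ and
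$$f=4+(x-2)\eta+y(\eta^2-\tfrac18),\qquad g=1,\qquad h=(z-2)(\bar z-2)-1.$$
For small $\varepsilon>0$, (H1) and (H2) hold with $\Omega=\mathbb D$.

The gradients of $\operatorname{Re}f$ in $(x,y)$ form the compact set $G=\{(\operatorname{Re}\eta,\operatorname{Re}(\eta^2)-\frac18):\eta\in U\}$. It misses the origin and contains $(\pm\frac12,\frac18)$ and $(0,-\frac18)$. Hence $\max_U\operatorname{Re}f\ge4+c|z-2|$ for some $c>0$, and $z_0=2$ is robust optimal for small $\varepsilon$.

The constraint is inactive at $z_0$. The gradient of $N(\cdot,\eta)-v^*D$ at $z_0$ lies in $G+(\varepsilon(1+v^*),0)$, so for small $\varepsilon$ it is nonzero for every $\eta\in U$. Thus no single scenario satisfies the Fritz John conditions of [6, Theorem 4.3], although $z_0^HAz_0>0$, $z_0^HBz_0>0$, and $S^*=\mathbb R_+$ has a compact base.

**Lemma 2.1** [8] *Let $X$ be a compact convex subset of a Hausdorff topological vector space and let $Y$ be a convex set, both nonempty. If $\Psi:X\times Y\to\mathbb R$ is continuous and concave in its first argument and convex in its second, then $\max_X\inf_Y\Psi=\inf_Y\max_X\Psi$.*

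We shall use Herglotz's formula. A holomorphic $\phi$ on $\mathbb D$ with $\operatorname{Re}\phi>0$ and $\phi(0)=1$ has the form $\phi(\lambda)=\int\frac{1+\lambda\xi}{1-\lambda\xi}\,d\sigma(\xi)$, where $\sigma$ is a probability measure on the unit circle. The estimates (1) below are those of Carathéodory and Harnack.

**Lemma 2.2** *Let $\Omega$ be the open unit ball of a norm. Let $u=\operatorname{Re}\phi\in\mathcal P(\Omega)$, where $\phi=1+\sum_{j\ge1}\phi_j$ and $\phi_j$ is homogeneous of degree $j$. Put $L=\operatorname{Re}\phi_1$. If $\|\eta\|\le t<1$, then*
$$|\phi_j(\eta)|\le2t^j,\qquad\frac{1-t}{1+t}\le u(\eta)\le\frac{1+t}{1-t},\tag{1}$$
$$u(\eta)^{\pm1}\le\frac{1+t^2\pm L(\eta)}{1-t^2}.\tag{2}$$

*Proof* We may assume $t>0$. Apply Herglotz's formula to $\lambda\mapsto\phi(\lambda\eta/t)$. With $q_\pm(\xi)=(1+t^2\pm2t\operatorname{Re}\xi)/(1-t^2)$, it gives
$$\phi_j(\eta)=2t^j\sigma(\xi^j),\qquad u(\eta)=\sigma(1/q_-).$$
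This proves (1). The right side of (2) is $\sigma(q_\pm)$. Since $q_+q_-\ge1$, we have $u(\eta)\le\sigma(q_+)$. Jensen's inequality gives $1/u(\eta)\le\sigma(q_-)$. □

## 3 Quadrature Reformulation of the Scenario Gap of (RCFP)

In this section, we eliminate the decision variable from the question. For a data class $\mathcal C$, define
$$\kappa_k^+(U,\mathcal C)=\sup_{\mu\in\mathcal M(U)}\min_{a\in U^k}\sup_{u\in\mathcal C}\frac{\mu(u)}{\max_iu(a_i)},\qquad
\kappa_k^-(U,\mathcal C)=\sup_{\mu\in\mathcal M(U)}\min_{a\in U^k}\sup_{u\in\mathcal C}\frac{\min_iu(a_i)}{\mu(u)}.$$
The minima are attained by lower semicontinuity. These numbers are at least $1$, are finite by Harnack's inequality, and do not increase with $k$. We omit $\mathcal C$ when it is $\mathcal P(\Omega)$.

The upper bound in the next result combines the minimax theorem with a domination argument of the kind used in [10].

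**Theorem 3.1** *Put $\kappa=\kappa_k^+(U,\mathcal C)\,\kappa_k^-(V,\mathcal C')$.*

(a) *Under* (H1) *and* (H2)*, there exist $a\in U^k$ and $b\in V^k$ such that*
$$\max_{i,j}\frac{N(\zeta,a_i)}{D(\zeta,b_j)}\ge\frac{v^*}{\kappa},\qquad\forall\zeta\in F.$$
*In particular, $v_k\le v^*\le\kappa v_k$.*

(b) *No smaller constant is valid for all such problems with $n$ arbitrary. This remains true if $A=B=0$, $f$ and $g$ are linear in $z$, and $F$ is a polytope.*

*Proof* (a) Consider the function
$$\Psi((\mu,\mu'),\zeta)=\mu(N(\zeta,\cdot))-v^*\mu'(D(\zeta,\cdot)).$$
It is affine and continuous on the weak\* compact set $\mathcal M(U)\times\mathcal M(V)$. It is convex in $\zeta$ because $v^*\ge0$. For each $\zeta\in F$, its maximum is $\max_UN(\zeta,\cdot)-v^*\min_VD(\zeta,\cdot)\ge0$. By Lemma 2.1, one pair $(\mu,\mu')$ makes $\Psi$ nonnegative on all of $F$.

Choose $a$ for $\mu$ and $b$ for $\mu'$ as in the definitions of $\kappa_k^\pm$. For every $\zeta\in F$,
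$$\kappa_k^+(U,\mathcal C)\max_iN(\zeta,a_i)\ge\mu(N(\zeta,\cdot))\ge v^*\mu'(D(\zeta,\cdot))\ge\frac{v^*\min_jD(\zeta,b_j)}{\kappa_k^-(V,\mathcal C')}.$$

(b) Let $0<c<\kappa_k^+(U,\mathcal C)$ and $0<c'<\kappa_k^-(V,\mathcal C')$. There is $\mu\in\mathcal M(U)$ such that each $a\in U^k$ admits $u\in\mathcal C$ with $\mu(u)=1$ and $\max_iu(a_i)<1/c$. Since $U^k$ is compact, finitely many such functions $\operatorname{Re}f_1,\dots,\operatorname{Re}f_p$ serve all $a$. Similarly, there are $\mu'\in\mathcal M(V)$ and $\operatorname{Re}g_1,\dots,\operatorname{Re}g_q\in\mathcal C'$, each of $\mu'$-mean $1$, such that for every $b\in V^k$ one of them exceeds $c'$ at all the $b_j$.

Take
$$f(\zeta,\eta)=\sum_{i=1}^pz_if_i(\eta),\qquad g(\zeta,\gamma)=\sum_{j=1}^qz_{p+j}g_j(\gamma).$$
Let $F$ require both blocks of $z$ to be real probability vectors. This is described by an affine $h$ and a polyhedral $S$. On $F$ we have $\max_UN\ge1\ge\min_VD$, so $v^*\ge1$. For given $a$ and $b$, a suitable vertex of $F$ has ratio less than $1/(cc')$ at all pairs $(a_i,b_j)$. Hence $v_k\le1/(cc')$. □

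## 4 Sharp Single-Scenario Bounds for (RCFP)

In this section, we estimate $\kappa_1^\pm$. On $\mathbb B^m\times\mathbb B^m$, consider
$$c(a,\eta)=\frac{2|1-\langle\eta,a\rangle|^2}{(1-|a|^2)(1-|\eta|^2)}-1.$$
The automorphisms of $\mathbb B^m$ act transitively and preserve $c$ [17, Sect. 2.2]. For $m=1$, we have $c=\cosh d$, where $d$ is the hyperbolic distance with $d(0,\eta)=\log\frac{1+|\eta|}{1-|\eta|}$.

If $\mu$ is a probability measure with compact support in $\mathbb B^m$, then $\mu(c(a,\cdot))\to\infty$ as $|a|\to1$. We call a minimizer of this function a *barycenter* of $\mu$, and denote the minimum by $\beta(\mu)$. For $m=1$, this is the hyperbolic center of mass of [9].

**Lemma 4.1** *Let $a$ be a barycenter of $\mu$, and let $\beta=\beta(\mu)$.*

(a) *If $a=0$, then*
$$\int\frac{\eta}{1-|\eta|^2}\,d\mu=0,\qquad\int\frac{1+|\eta|^2}{1-|\eta|^2}\,d\mu=\beta.\tag{3}$$

(b) *For all $u\in\mathcal P(\mathbb B^m)$, $\ \beta^{-1}u(a)\le\mu(u)\le\beta u(a)$.*

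(c) *If $\mu\in\mathcal M(\mathbb B_r^m)$, then $|a|\le r$ and $\beta\le K(r)$.*

*Proof* (a) The first identity says that the gradient of $a\mapsto\mu(c(a,\cdot))$ vanishes at $0$. The second is the definition of $\beta$.

(b) After an automorphism and a scaling, $a=0$ and $u(0)=1$. Integrate (2) with $t=|\eta|$. By (3), the term containing $L$ disappears, so $\mu(u)\le\beta$ and $\mu(1/u)\le\beta$. Finally, $\mu(u)\mu(1/u)\ge1$.

(c) We have $\beta\le\mu(c(0,\cdot))\le K(r)$. Let $|e|=1$, $|\eta|\le r$ and $w=\langle\eta,e\rangle$. For $r<t<1$,
$$\frac{d}{dt}\frac{|1-tw|^2}{1-t^2}=\frac{2[t(1+|w|^2)-(1+t^2)\operatorname{Re}w]}{(1-t^2)^2}\ge\frac{2(t-|w|)(1-t|w|)}{(1-t^2)^2}>0.$$
Hence $te$ is not a barycenter. □

**Lemma 4.2** *For $p,q,a\in\mathbb D$, there is a holomorphic $\phi$ on $\mathbb D$ with $\operatorname{Re}\phi>0$, real at these three points, such that*
$$\phi(a)\le1\le\min\{\phi(p),\phi(q)\},\qquad\frac{\phi(p)+\phi(q)}2\ge\cosh\frac{d(p,q)}2.$$

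*Proof* By an automorphism, move a geodesic through $p$ and $q$ to the real diameter, and the foot of the perpendicular from $a$ to the origin. Then $a$ is purely imaginary. Take $\phi(\eta)=(1+\eta^2)/(1-\eta^2)$, so that $\phi(a)\le1$. If $t_p,t_q$ are the signed hyperbolic distances of $p,q$ from $0$, then $\phi(p)=\cosh t_p$ and $\phi(q)=\cosh t_q$. Their mean is $\cosh\frac{t_p+t_q}2\cosh\frac{t_p-t_q}2$. □

We first treat Euclidean balls.

**Theorem 4.1** *For every $m\ge1$,*
$$\kappa_1^-(\mathbb B_r^m)\le\kappa_1^+(\mathbb B_r^m)=K(r).$$
*Moreover, $\lim_{m\to\infty}\kappa_k^\pm(\mathbb B_r^m)=K(r)$ for every fixed $k\ge1$.*

*Proof* Lemma 4.1 gives $\kappa_k^\pm\le\kappa_1^\pm\le K(r)$. Take $\mu=\frac12(\delta_{re_1}+\delta_{-re_1})$ and apply Lemma 4.2 in the first coordinate. Since $\cosh(d(r,-r)/2)=K(r)$, this gives $\kappa_1^+\ge K(r)$.

For the limit, let $m>k$ and let $\mu$ be uniform on the $2m$ points $\pm re_j$. Given $a_1,\dots,a_k$, choose a real orthogonal projection $\Pi$ of rank $m-k$ that annihilates every $\operatorname{Re}a_i$. The function $Q(\eta)=\eta^\top\Pi\eta$ satisfies $|Q|<1$ on $\mathbb B^m$. Hence
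$$u^\pm=\operatorname{Re}\frac{1\pm Q}{1\mp Q}\tag{4}$$
belong to $\mathcal P(\mathbb B^m)$. As $Q(a_i)=-|\Pi\operatorname{Im}a_i|^2\le0$, we have $u^+(a_i)\le1\le u^-(a_i)$.

On the other hand, $0\le\Pi_{jj}\le1$ and $\sum_j(1-\Pi_{jj})=k$. Therefore
$$\mu(u^\pm)=\frac1m\sum_{j=1}^m\Big(\frac{1+r^2\Pi_{jj}}{1-r^2\Pi_{jj}}\Big)^{\pm1}=K(r)^{\pm1}+O(k/m),$$
with a constant depending only on $r$. □

Theorems 3.1 and 4.1 give the following replacement for the exact single-scenario description.

**Corollary 4.1** *Let* (H1) *and* (H2) *hold on Euclidean unit balls, with $U=\mathbb B_r^m$ and $V=\mathbb B_s^{m'}$. Then there exist $\hat\eta\in U$ and $\hat\gamma\in V$ such that*
$$v^*\le\frac{1+r^2}{1-r^2}\cdot\frac{1+s^2}{1-s^2}\ \inf_{\zeta\in F}\frac{N(\zeta,\hat\eta)}{D(\zeta,\hat\gamma)}.$$
*For no fixed $k$ does $v^*\le\kappa v_k$ hold in all dimensions with $\kappa<K(r)K(s)$.*

**Remark 4.1** (a) A robust optimal solution has value at most $v^*$ in every scenario. It therefore solves the scenario $(\hat\eta,\hat\gamma)$ within the factor $K(r)K(s)$. For $r=s=0.1$, this is a loss of at most $4.1\%$, whereas Harnack's inequality gives $49.4\%$. The scenario depends on the problem, and we make no claim about the cost of finding it.

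(b) Convexity cannot be dropped. For $F=\{|z|=1\}$, $f=(1+z\eta)/(1-z\eta)$, $g=1$, $A=B=0$ and $U=\mathbb D_r$, one has $v_1=1$ and $v^*=(1+r)/(1-r)$.

For one complex parameter, the numerator constant of a hyperbolically convex set depends only on its diameter.

**Theorem 4.2** *Let $U\subset\mathbb D$ be nonempty, compact and hyperbolically convex, with hyperbolic diameter $\Delta$. Then*
$$\kappa_1^-(U)\le\kappa_1^+(U)=\cosh(\Delta/2).$$

*Proof* Lemma 4.2, applied to a diametral pair, gives $\kappa_1^+\ge\cosh(\Delta/2)$.

Conversely, let $\mu\in\mathcal M(U)$ and move a barycenter of $\mu$ to $0$. The map $\eta\mapsto2\eta/(1+|\eta|^2)$ onto the Klein model sends $U$ to a compact convex set. By (3), the origin is a weighted mean of points of this set. Thus $0\in U$.

Put $\tau=\sinh(\Delta/2)$. By Herglotz's formula and rotation, it suffices to prove
$$(1+\tau^2)^{-1}\le\mu(y)^2\le1+\tau^2\tag{5}$$
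for the Poisson kernel $y$, where $x+iy=i(1+\eta)/(1-\eta)$. We have
$$\frac1y=\frac{|1-\eta|^2}{1-|\eta|^2},\qquad\frac xy=\frac{-2\operatorname{Im}\eta}{1-|\eta|^2},\qquad\frac{x^2+y^2}{y}=\frac{|1+\eta|^2}{1-|\eta|^2}.$$
So (3) yields
$$\mu(x/y)=0,\qquad\mu(1/y)=\mu(y)+\mu(x^2/y).\tag{6}$$
By the distance formula in the upper half-plane, any two points of $U$ satisfy
$$(x-x')^2+(y-y')^2\le4\tau^2yy'.\tag{7}$$

Let $y_1$ and $y_2$ be the extreme values of $y$ on $U$. By (6), the Kantorovich inequality and (7),
$$\mu(y)^2\le\mu(y)\mu(1/y)\le\frac{(y_1+y_2)^2}{4y_1y_2}\le1+\tau^2.$$

Next, (7) gives $|x-x'|\le\tau(y+y')$. The intervals $[x-\tau y,x+\tau y]$ therefore meet pairwise, and so they have a common point $x_*$. Since $\mu(x/y)=0$,
$$\mu(x^2/y)\le\mu((x-x_*)^2/y)\le\tau^2\mu(y).$$
With (6), this gives $1\le\mu(y)\mu(1/y)\le(1+\tau^2)\mu(y)^2$. This proves (5). □

For a general norm, the automorphisms need not act transitively. We replace the barycenter by a suitably shrunken mean.

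**Theorem 4.3** *If $\Omega$ is the open unit ball of any norm on $\mathbb C^m$, then $\kappa_1^\pm(\Omega_r)\le\Lambda(r)$. For the $\ell_1$ norm, both constants tend to $\Lambda(r)$ as $m\to\infty$.*

*Proof* Put $\chi(x)=(1+r^2+2rx)/(1-r^2)$. A maximizer $x_0$ of $\chi(x)\sqrt{1-x^2}$ lies in $]0,1[$ and satisfies
$$2r(1-x_0^2)=x_0(1+r^2+2rx_0).\tag{8}$$
Hence $x_0<2r/(1+r^2)$, and $x_0=2t/(1+t^2)$ for some $0<t<r$. Note that $K(t)=(1-x_0^2)^{-1/2}$.

Given $\mu\in\mathcal M(\Omega_r)$, take
$$a=\frac tr\int\eta\,d\mu,\qquad\text{so that }\|a\|\le t.$$
Let $u\in\mathcal P(\Omega)$ with $u(0)=1$, and put $x=\mu(L)/(2r)$. Then $L(a)=2tx$. Applying (2) with the radii $r$ and $t$ gives
$$\mu(u^{\pm1})\le\chi(\pm x),\qquad u(a)^{\mp1}\le K(t)(1\mp x_0x).$$
Let $q(x)=K(t)\chi(x)(1-x_0x)$. Since $1/\mu(u)\le\mu(1/u)$, we obtain
$$\frac{\mu(u)}{u(a)}\le q(x),\qquad\frac{u(a)}{\mu(u)}\le q(-x).$$
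The quadratic $q$ is concave, and $q'(x_0)=0$ by (8). So $q\le q(x_0)=\Lambda(r)$.

Now let $\Omega$ be the $\ell_1$ ball, and let $\mu$ be uniform on $re_1,\dots,re_m$. Fix a point $a=(a_1,\dots,a_m)\in\Omega_r$. Put
$$J=\{j:|a_j|\le m^{-1/2}\},\qquad p=\sum_{j\in J}a_j,\qquad M(w)=\frac{x_0+w}{1+x_0w}.$$
At most $\sqrt m$ indices lie outside $J$. Choose $|\xi|\le1$ with $\xi p=-\min\{|p|,x_0\}$, and define
$$Q(\eta)=\sum_{j\in J}\eta_j\,M\Big(\eta_j+\xi\sum_{i\in J\setminus\{j\}}\eta_i\Big).$$
As $M$ maps $\mathbb D$ into itself, $|Q(\eta)|\le\|\eta\|_1$ on $\Omega$. Thus the functions $u^\pm$ defined by (4) belong to $\mathcal P(\Omega)$. In what follows, the implied constants depend only on $r$.

For $j\in J$, we have $Q(re_j)=rM(r)$, whence $u^\pm(re_j)=\chi(x_0)^{\pm1}$. For $j\notin J$, we have $u^\pm(re_j)=1$. Consequently,
$$\mu(u^\pm)=\chi(x_0)^{\pm1}+O(m^{-1/2}).$$
At the point $a$,
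$$Q(a)=\sum_{j\in J}a_jM(\xi p+(1-\xi)a_j)=pM(\xi p)+O(m^{-1/2}).$$
If $|p|\ge x_0$, then $M(\xi p)=0$. Otherwise,
$$|pM(\xi p)|=\frac{|p|(x_0-|p|)}{1-x_0|p|}=t^2-\frac{(|p|-t)^2}{1-x_0|p|}\le t^2.$$
Since also $|Q(a)|\le r$, it follows that
$$u^+(a)\le K(t)+O(m^{-1/2}),\qquad u^-(a)\ge K(t)^{-1}-O(m^{-1/2}).$$
Hence both $\mu(u^+)/u^+(a)$ and $u^-(a)/\mu(u^-)$ are at least $\chi(x_0)/K(t)-O(m^{-1/2})$. Finally, $\chi(x_0)/K(t)=\Lambda(r)$. □

Independent tolerances on $m$ components lead to the polydisc. The *Herglotz–Agler class* $\mathcal A_m$ [1] consists of those $\operatorname{Re}\phi\in\mathcal P(\mathbb D^m)$ for which
$$\phi(\eta)+\overline{\phi(\eta')}=2\sum_{j=1}^m(1-\eta_j\overline{\eta_j'})\langle E_j(\eta),E_j(\eta')\rangle,\qquad\forall\eta,\eta'\in\mathbb D^m,\tag{9}$$
with some Hilbert-space-valued maps $E_j$. This is a data class. Property (9) is preserved by $\phi\mapsto1/\phi$ and by disc automorphisms in each coordinate. By Herglotz's formula, it holds for functions of one coordinate with positive real part. By Tellegen's theorem, it holds for the impedance of a passive network whose uncertain elements have impedances $R_j(1+\eta_j)/(1-\eta_j)$ with $R_j>0$.

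**Theorem 4.4** *For every $m\ge1$,*
$$\kappa_1^-(\mathbb D_r^m,\mathcal A_m)\le\kappa_1^+(\mathbb D_r^m,\mathcal A_m)=K(r),$$
*and the left side tends to $K(r)$ as $m\to\infty$.*

*Proof* Let $\mu\in\mathcal M(\mathbb D_r^m)$. Let $a_j$ be a barycenter of its $j$th marginal, with minimum value $\beta_j$. By Lemma 4.1(c), $a\in\mathbb D_r^m$ and $\beta_j\le K(r)$. Move $a$ to $0$ by coordinatewise automorphisms, so that each marginal satisfies (3).

Let $u=\operatorname{Re}\phi\in\mathcal A_m$, normalized by $\phi(0)=1$. We use the isometry argument of [1]. Write
$$E=\bigoplus_jE_j,\qquad\tilde E(\eta)=\bigoplus_j\eta_jE_j(\eta),\qquad x=E(0).$$
Setting $\eta'=0$ in (9) gives $\phi=2\langle E,x\rangle-1$ and $\|x\|=1$. Substituting this back into (9), we get
$$\langle\tilde E(\eta),\tilde E(\eta')\rangle=\langle E(\eta)-x,E(\eta')-x\rangle.$$
So there is a linear contraction $T$ with $T\tilde E=E-x$. Put $y=T^*x$. Then $\|y\|\le1$ and $\langle\tilde E,y\rangle=\langle E,x\rangle-1$. In components,
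$$\phi=\sum_j\langle E_j,x_j+\bar\eta_jy_j\rangle,\qquad1=\sum_j\langle E_j,x_j-\bar\eta_jy_j\rangle.$$
By (9), $u=\sum_j(1-|\eta_j|^2)\|E_j\|^2$. The Cauchy–Schwarz inequality, together with $u\le|\phi|$, now gives
$$u(\eta)^{\pm1}\le\sum_j\frac{\|x_j\pm\bar\eta_jy_j\|^2}{1-|\eta_j|^2}.\tag{10}$$
On integration, the cross terms vanish by (3). Hence
$$\mu(u^{\pm1})\le\sum_j\Big(\frac{\beta_j+1}2\|x_j\|^2+\frac{\beta_j-1}2\|y_j\|^2\Big)\le K(r).$$
This proves both upper bounds.

For the lower bounds, let $\mu$ be uniform on $\{-r,r\}^m$ and fix $a\in\mathbb D_r^m$. Let $\psi_j$ be given by Lemma 4.2 for the points $r,-r,a_j$, and put $\psi(\eta)=\frac1m\sum_j\psi_j(\eta_j)$. Then $\operatorname{Re}\psi$ and $\operatorname{Re}(1/\psi)$ belong to $\mathcal A_m$. Since $0<\psi(a)\le1$ and $\mu(\psi)\ge K(r)$, we get $\kappa_1^+\ge K(r)$.

Under $\mu$, the variables $\psi_j(\eta_j)$ are independent. By (1), they take values in $[1,(1+r)^2/(1-r)^2]$. So $\psi$ has variance $O(1/m)$, and
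$$\mu(1/\psi)\le1/\mu(\psi)+\mu(|\psi-\mu(\psi)|)\le K(r)^{-1}+O(m^{-1/2}),$$
uniformly in $a$. As $1/\psi(a)\ge1$, the limit follows. □

**Remark 4.2** (a) Estimate (10) is in the spirit of the variational principles of Cherkaev and Gibiansky [7] for complex conductivity.

(b) Theorem 4.4 fails for the full class $\mathcal P(\mathbb D^3)$. The Kaijser–Varopoulos polynomial $p(\eta)=\sum_j\eta_j^2-2\sum_{i<j}\eta_i\eta_j$ has supremum norm $5$ on $\mathbb D^3$ [19]. Let $\mu$ be uniform on the three permutations of $r(1,1,-1)$, let $b$ be its mean, and fix $a\in\mathbb D_r^3$.

If $|b_j-a_j|>r^{3/2}$ for some $j$, then $u=1+\frac12\operatorname{Re}[\xi(\eta_j-a_j)]$, with a suitable $|\xi|=1$, gives $\mu(u)/u(a)>1+\frac12r^{3/2}$. Otherwise,
$$\mu(p(\cdot-a))=\tfrac{16}3r^2+p(b-a)=\tfrac{16}3r^2+O(r^3).$$
Then (4), with $Q=p(\cdot-a)/(5(1+r)^2)$, gives $\mu(u^+)/u^+(a)=1+\frac{32}{15}r^2+O(r^3)$. Thus $\kappa_1^+(\mathbb D_r^3)>K(r)$ for small $r$.

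## 5 Bounds for Several Scenarios

By Theorem 4.1, a fixed number of scenarios is asymptotically no better than one on Euclidean balls of large dimension. In this section, we determine what additional scenarios achieve in a given dimension.

The upper bounds come from matching moments. Let $\mu,\nu\in\mathcal M(\Omega_r)$, and let $u$ be as in Lemma 2.2. If $|\sum_{j=1}^d(\mu(\phi_j)-\nu(\phi_j))|\le\delta$, then (1) gives
$$\Big(\frac{\mu(u)}{\nu(u)}\Big)^{\pm1}\le1+\frac{1+r}{1-r}\Big(\delta+\frac{4r^{d+1}}{1-r}\Big).\tag{11}$$
If $\nu$ is supported on $a_1,\dots,a_k$, then $\min_iu(a_i)\le\nu(u)\le\max_iu(a_i)$. So (11) can be used to bound both $\kappa_k^+$ and $\kappa_k^-$.

**Theorem 5.1** *For $1\le k\le m+1$ and $0<r\le\frac12$,*
$$\kappa_k^\pm(\mathbb B_r^m)=1+2\,\frac{m-k+1}{m}\,r^2+O(r^3),$$
*with an absolute implied constant.*

*Proof* Put $\theta=(m-k+1)/m$. Let $\mu\in\mathcal M(\mathbb B_r^m)$ have mean $b$. The Takagi factorization [12] gives an orthonormal basis $w_1,\dots,w_m$ and numbers $s_1\ge\dots\ge s_m\ge0$ with
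$$\int(\eta-b)(\eta-b)^\top d\mu=\sum_js_jw_jw_j^\top.$$
Since $s_j=\int\langle\eta-b,w_j\rangle^2d\mu$, we have $\sum_js_j\le r^2-|b|^2$.

Let $l$ be the number of positive $s_j$ with $j<k$. The real quadratic form
$$q(x_0,\dots,x_l)=r^2x_0^2-\Big|x_0b+\sum_{j=1}^lx_j\sqrt{s_j}\,w_j\Big|^2$$
has nonnegative trace. Every real symmetric matrix is orthogonally similar to one with constant diagonal [12]; compare the rank-one decomposition in [18]. Hence $\mathbb R^{l+1}$ has an orthonormal basis $x^0,\dots,x^l$ with all $q(x^i)\ge0$. Each $x_0^i$ is nonzero, because $q$ is negative definite on $\{x_0=0\}$.

Let $\nu$ give the mass $(x_0^i)^2$ to the point
$$b+\sum_{j=1}^l(x_j^i/x_0^i)\sqrt{s_j}\,w_j,\qquad i=0,\dots,l.$$
These at most $k$ points lie in $\mathbb B_r^m$. Since the matrix $(x_j^i)$ is orthogonal, $\nu$ is a probability measure with mean $b$, and $\int(\eta-b)(\eta-b)^\top d\nu=\sum_{j<k}s_jw_jw_j^\top$. Therefore $\mu(\phi_1)=\nu(\phi_1)$ and
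$$|\mu(\phi_2)-\nu(\phi_2)|=\Big|\sum_{j\ge k}s_j\phi_2(w_j)\Big|\le2\sum_{j\ge k}s_j\le2\theta r^2.$$
The upper bound follows from (11) with $d=2$.

For the lower bound, let $\mu$ be uniform on the points $\pm re_j$. Given $a_1,\dots,a_k$, choose a real orthogonal projection $\Pi$ of rank $m-k+1$ that annihilates every $\operatorname{Re}(a_i-a_1)$. Put
$$p=\Pi\operatorname{Re}a_1,\qquad Q(\eta)=\frac{(\Pi\eta-p)^\top(\Pi\eta-p)}{(1+r)^2}.$$
Then $|Q|<1$ on $\mathbb B^m$ and $Q(a_i)\le0$. On the support of $\mu$ we have $0\le Q\le4r^2$, and $\mu(Q)\ge\theta r^2/(1+r)^2$. The functions (4) thus satisfy
$$u^+(a_i)\le1\le u^-(a_i),\qquad\mu(u^+)\ge1+2\mu(Q),\qquad\mu(u^-)\le1-2\mu(Q)+32r^4.$$
This proves the lower bound for both signs. □

On a disc, each further scenario gains one power of $r$.

**Theorem 5.2** *For all $k\ge1$ and $0<r<1$,*
$$\frac{(1-\sqrt r)^2}{5}\,r^{k+1}\le\kappa_k^\pm(\mathbb D_r)-1\le\frac{8}{(1-r)^2}\,r^{k+1}.$$

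*Proof* Let $\mu\in\mathcal M(\mathbb D_r)$. We match its first $k$ moments with at most $k$ atoms, by an argument going back to Carathéodory [4]. For $t\ge0$, let $M_t\subset\mathbb C^k$ be the compact convex set of moment vectors $(\nu(\eta^j))_{j=1}^k$ of probability measures on $\{|\eta|\le t\}$. By compactness, there is a least $t\le r$ for which $M_t$ contains the moment vector of $\mu$. Let $\nu$ be a corresponding measure.

If $t=0$, then $\nu=\delta_0$. If $t>0$, the moment vector lies on the boundary of $M_t$, since otherwise a dilation would decrease $t$. A supporting hyperplane gives a nonconstant polynomial of degree at most $k$ whose real part attains its maximum over $\{|\eta|\le t\}$ at every point of the support of $\nu$. These points lie on the circle $|\eta|=t$. There are at most $k$ of them, since they are zeros of a nonzero nonnegative trigonometric polynomial of degree at most $k$. Now (11), with $d=k$ and $\delta=0$, gives the upper bound.

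For the lower bound, let $\mu$ be uniform on the solutions of $\eta^{k+1}=r^{k+1}$, and put $\lambda=\sqrt r$. Given $a_1,\dots,a_k\in\mathbb D_r$, write $p(\eta)=\prod_i(\eta-a_i)=\sum_jp_j\eta^j$. Choose an index $\alpha$ maximizing $|p_\alpha|\lambda^\alpha$. Then
$$\frac{\eta^{k+1-\alpha}p(\eta)}{p_\alpha}=\sum_{|j|\le k}q_j\eta^{k+1+j},\qquad q_0=1,\quad|q_j|\le\lambda^{-j}.$$
Let $l\ge0$ be the least integer with $\lambda^{l+1}\le(1-\lambda)/2$, so that $\lambda^{-l}\le2/(1-\lambda)$. Let $Q$ be the part of the last sum with $j\le l$. On $\mathbb D$,
$$|Q|<\frac{\lambda^{-l}}{1-\lambda}\le C:=\frac2{(1-\lambda)^2}.$$
Only the term $j=0$ has nonzero mean, and the full sum vanishes at each $a_i$. Hence
$$\mu(Q)=r^{k+1},\qquad|Q(a_i)|\le r^{k+1}\sum_{j>l}\lambda^j\le\tfrac12r^{k+1}.$$
Put $\epsilon=r^{k+1}/C\le\frac12$. The functions $1\pm\operatorname{Re}Q/C\in\mathcal P(\mathbb D)$ show that
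$$\kappa_k^+\ge\frac{1+\epsilon}{1+\epsilon/2},\qquad\kappa_k^-\ge\frac{1-\epsilon/2}{1-\epsilon}.$$
Both quantities are at least $1+2\epsilon/5$. □

The upper bound in our last result is the standard combination of Taylor truncation and Carathéodory's convex hull theorem. The lower bound shows that its order cannot be improved, however the scenarios are chosen.

**Theorem 5.3** *Fix $r$ and a norm on $\mathbb C^m$ with open unit ball $\Omega$. Let $k^\pm(\varepsilon)$ be the least $k$ with $\kappa_k^\pm(\Omega_r)\le1+\varepsilon$. As $\varepsilon\to0$,*
$$k^\pm(\varepsilon)=\Theta\big(\log^m(1/\varepsilon)\big).$$
*If $m=1$, then $k^\pm(\varepsilon)=\log(1/\varepsilon)/\log(1/r)+O(1)$. The implied constants depend on $r$ and $\Omega$.*

*Proof* The statement for $m=1$ follows from Theorem 5.2. In general, the holomorphic moments of degree at most $d$ of any $\mu\in\mathcal M(\Omega_r)$ are matched by a probability measure on at most $2\binom{m+d}{m}-1$ points of $\Omega_r$. By (11), $d=O(\log(1/\varepsilon))$ suffices.

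For the lower bound, scale the coordinates so that $\Omega\subseteq\mathbb D^m$, and choose $0<t<1$ with $\mathbb D_t^m\subseteq\Omega_r$. For an integer $l\ge1$, let $\mu$ be uniform on $\{\eta:\eta_j^l=t^l\text{ for all }j\}$.

Given $k<l^m$ points, some nonzero polynomial $p$ of degree less than $l$ in each variable vanishes at all of them. Normalize $p$ so that a coefficient of largest modulus is $p_\alpha=1$, and put $Q=p\prod_j\eta_j^{l-\alpha_j}$. Every exponent in $Q$ lies between $1$ and $2l-1$. Hence $\mu(Q)=t^{lm}$, while $|Q|<l^m$ on $\Omega$.

The functions $1\pm\operatorname{Re}Q/l^m$ give $\kappa_k^\pm\ge1+t^{lm}/l^m\ge1+(t/2)^{lm}$. Thus $k^\pm(\varepsilon)\ge l^m$ whenever $(t/2)^{lm}>\varepsilon$. □

## 6 Conclusions

One scenario need not describe a robust solution of a complex fractional program exactly. Under (H1) and (H2), with concentric balls as uncertainty sets, it does capture the robust value up to an error of second order in the radii. The best dimension-free factor is $K(r)K(s)$ for Euclidean balls and for Herglotz–Agler data on polydiscs, and it is $\Lambda(r)\Lambda(s)$ over all norms. For fixed balls, polylogarithmically many scenarios give any prescribed relative accuracy, independently of the number of decision variables.

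Three questions remain. The bounds on the denominator constant $\kappa_1^-$ are shown to be sharp only asymptotically, and we have not found its exact value in a fixed dimension. The best dimension-free constant for the full class on polydiscs lies between $K(r)$ and $\Lambda(r)$, and exceeds $K(r)$ for small $r$, but we have not determined it. Finally, we have kept all scenarios of the constraints, and it would be interesting to reduce $W$ as well.
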